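# Second-Order Uncertainty Quantification: A Complete Axiomatic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions that express both aleatoric and epistemic uncertainty usually take the form of a second-order distribution, a credal set, or a belief function. Many uncertainty measures have been proposed for these objects and then checked against axioms. We solve the converse problem for five such axioms (monotonicity under merging labels, monotonicity under loss of information, subadditivity, additivity, and continuity at certainty) by determining all measures that satisfy them. Our main theorem concerns belief functions. There the solutions are exactly the mixtures of a one-parameter family of *selection entropies*, which runs from the generalized Hartley measure to the upper entropy, and the mixing measure is unique. On credal sets and on second-order distributions, the solution is unique up to scale. We then ask when total uncertainty splits into an aleatoric and an epistemic part that are both additive and monotone under merging labels. On credal sets and belief functions, the aleatoric part of any such split is identically zero. On second-order distributions, the only split is the one into conditional entropy and mutual information.

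## 1 INTRODUCTION

A learner may be unsure of a label because the label is random (*aleatoric* uncertainty, AU) or because its distribution is unknown (*epistemic* uncertainty, EU). One probability vector cannot separate the two (Hüllermeier and Waegeman, 2021). The common remedies add a second level to the prediction: a distribution over probability vectors, a set of probability vectors (Walley, 1991), or a distribution over sets of labels (Dempster, 1967; Shafer, 1976). In each case one needs numbers for AU, EU and total uncertainty (TU).

There is no ground truth for these numbers, so the field argues from axioms. Wimmer et al. (2023) used axioms to criticize the entropy-based measures for second-order distributions. Sale et al. (2023a) extended their list, notably by subadditivity and additivity, and proposed distance-based measures. For credal sets and belief functions the discussion is much older (Klir, 2006). A recent survey counts 65 measures for belief functions alone (Pellegrini and Brunelli, 2026).

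Testing candidates one at a time cannot show whether a better one has been overlooked. For ordinary distributions, Aczél, Forte and Ng (1974) closed the question by finding *every* symmetric, expansible, additive and subadditive measure. This paper proves theorems of that kind for all three second-order representations.

Our main result (Theorem 4.1) concerns a belief function, viewed as a random set $A$ of labels. Its admissible measures of total uncertainty are exactly

$$\mathrm{TU}(A)=\int_{[0,1]}\ \max_{Y\in A}\big\{\lambda H(Y)+(1-\lambda)H(Y\mid A)\big\}\ \mathrm d\mu(\lambda),$$

where $Y$ ranges over random labels selected from $A$ and $\mu$ is a finite measure. The endpoints $\lambda=0,1$ are the two classical measures. To our knowledge, the extreme measures between them are new. For credal sets and second-order distributions, the same axioms leave one measure each, up to scale (Theorem 4.2). Finally, of the three representations, only second-order distributions allow a nontrivial decomposition $\mathrm{TU}=\mathrm{AU}+\mathrm{EU}$ into parts that are additive and monotone under merging, and there the decomposition is unique (Theorem 4.3). Proofs are collected in Appendix A.

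## 2 SECOND-ORDER REPRESENTATIONS

Label spaces $\mathcal Y$ are finite and nonempty, $K=|\mathcal Y|$, and $\mathbb P(\mathcal Y)$ is the probability simplex. We write $H$ for Shannon entropy, $h$ for binary entropy, and $\log$ for the logarithm to base 2.

A *state* on $\mathcal Y$ is an object of one of three kinds.

- A **second-order distribution** $Q$ is the law of a random $P\in\mathbb P(\mathcal Y)$. Its mean is $\bar p$.
- A **credal set** $C$ is a nonempty compact convex subset of $\mathbb P(\mathcal Y)$.
- A **belief function** is the law of a nonempty random set $A\subseteq\mathcal Y$. The values that $A$ takes with positive probability are its *focal sets*. Its plausibility function is $\mathrm{Pl}_A(S)=\Pr(A\cap S\ne\emptyset)$, and its *core* is $\{p: p(S)\le \mathrm{Pl}_A(S)\text{ for all }S\}$.

Each kind has the standard operations below, where $f$ is a map between label spaces.

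| | Second-order distribution | Credal set | Belief function |
|---|---|---|---|
| Image $f_*X$ | law of $f_*P$ | $\{f_*p:p\in C\}$ | $f(A)$ |
| Product $X\otimes X'$ | law of $P\otimes P'$, with $P,P'$ independent | $\mathrm{conv}\{p\otimes p': p\in C,\,p'\in C'\}$ | $A\times A'$, with $A,A'$ independent |
| Order $X\preceq X'$ | $Q'$ is a mean-preserving spread of $Q$ | $C\subseteq C'$ | $\mathrm{Pl}_A\le \mathrm{Pl}_{A'}$ |
| Probability $\overline P_X(S)$ | $\bar p(S)$ | $\max_{p\in C}p(S)$ | $\mathrm{Pl}_A(S)$ |
| Precise state $[p]$ | $\delta_p$ | $\{p\}$ | $\{Y\}$ with $Y\sim p$ |
| Purely epistemic states | $\sum_y w(y)\delta_{\delta_y}$ | $\mathbb P(\mathcal Y)$ | $A\equiv\mathcal Y$ |

We write $e_N$ for the purely epistemic state on $N$ labels, with uniform weights $w$ in the first column, and $u$ for the uniform distribution on $\{0,1\}$. Marginals are images under coordinate projections. An *uncertainty measure* assigns a real number to every state of one fixed kind, on every label space.

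### 2.1 Default Measures of Uncertainty

For second-order distributions, the usual choice (Houlsby et al., 2011; Depeweg et al., 2018) is

$$\mathrm{TU}(Q)=H(\bar p),\qquad \mathrm{AU}(Q)=\mathbb E\,H(P),\qquad \mathrm{EU}(Q)=H(\bar p)-\mathbb E\,H(P). \tag{1}$$

For a credal set, or the core of a belief function, total uncertainty is usually measured by the upper entropy $H^*(C)=\max_{p\in C}H(p)$ (Harmanec and Klir, 1994; Abellán and Moral, 2003). Its components are obtained by subtracting either the lower entropy $H_*(C)=\min_{p\in C}H(p)$ or the generalized Hartley measure (Abellán et al., 2006). On belief functions the latter is $\mathrm{GH}(A)=\mathbb E\log|A|$ (Dubois and Prade, 1985). Both decompositions have been criticized (Hüllermeier et al., 2022; González-García et al., 2026).

### 2.2 Known Characterizations

We use the following classical result.

**Theorem (Aczél, Forte and Ng, 1974).** *Let a real function of finite probability vectors be invariant under permutations and under appending zeros, additive on product distributions, and subadditive on joint distributions. Then it equals $\alpha H(p)+\beta\log|\mathrm{supp}\,p|$ for some $\alpha,\beta\ge0$.*

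On belief functions, Ramer (1987) characterized GH with the help of a branching axiom. Harmanec (1995) proved that $H^*$ is the smallest measure satisfying his requirements, which give the value one to both $[u]$ and $e_2$. Maeda and Ichihashi (1993) combined $H^*$ and GH. The closest earlier work is that of Bronevich and Klir (2010), who study the whole cone of total uncertainty measures, and their decompositions, under a related system of axioms. We know of no earlier complete description of such a cone.

The outline of our main proof is an asymptotic comparison theorem followed by the Riesz representation theorem. It follows the characterization of additive divergences by Mu et al. (2021). Rubboli et al. (2026) use large-sample comparison to characterize conditional entropies, and Li et al. (2026) derive a variant of the Aczél–Forte–Ng theorem from source coding. The comparison theorem for the plausibility order needs a different construction, which we give in Section 4.1.

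## 3 AXIOMS AND NEW MEASURES

### 3.1 Axiomatic Foundations

We call $U$ a *total uncertainty measure* if it has the following properties.

- **T1 (Merging).** $U(f_*X)\le U(X)$ for every map $f$.
- **T2 (Monotonicity).** If $X\preceq X'$, then $U(X)\le U(X')$.
- **T3 (Subadditivity).** If $X$ on $\mathcal Y_1\times\mathcal Y_2$ has marginals $X_1,X_2$, then $U(X)\le U(X_1)+U(X_2)$.
- **T4 (Additivity).** $U(X_1\otimes X_2)=U(X_1)+U(X_2)$.
- **T5 (Continuity at certainty).** $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, where $\omega(\varepsilon)$ is the supremum of $U(X)$ over states on $\{0,1\}$ with $\overline P_X(\{1\})\le\varepsilon$.

**T1:** A coarser question about the label cannot be more uncertain than the original one. Injections have left inverses, so T1 also gives invariance under renaming labels and adding impossible ones.

**T2:** For second-order distributions, this is the weak spread axiom that Wimmer et al. (2023) impose on TU. For the other two representations, it says that enlarging the set of compatible distributions does not reduce uncertainty.

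**T3 and T4:** These are criteria A7 and A8 of Sale et al. (2023a), read for a product of label spaces as in Harmanec (1995) and Sale et al. (2023b). In this reading the Wasserstein measure $1-\max_y\bar p(y)$ of Sale et al. (2023a) is not additive. It gives $1/2$ to one fair coin and $3/4$ to two.

**T5:** This is our only regularity assumption, and it concerns two labels only.

We impose no normalization. The two units

$$a=U(e_2),\qquad b=U([u])$$

are the values of one epistemic bit and one aleatoric bit.

### 3.2 Selection-based Measures

A *selection* of a random set $A$ is a joint law of $(A,Y)$ under which $Y\in A$ almost surely.

**Definition 3.1.** For $\lambda\in[0,1]$, the *selection entropy* of order $\lambda$ is

$$V_\lambda(A)=\max_{\text{selections}}\ \big\{\lambda H(Y)+(1-\lambda)H(Y\mid A)\big\}.$$

The objective equals $H(Y\mid A)+\lambda I(Y;A)$. Freedom of choice within $A$ is counted in full, while randomness inherited from $A$ is counted at rate $\lambda$. In particular,

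$$V_\lambda([p])=\lambda H(p),\qquad V_\lambda(e_N)=\log N,\qquad V_0=\mathrm{GH},\qquad V_1=H^*. \tag{2}$$

The last identity holds because the laws of selected labels form the core (Dempster, 1967). The function $\lambda\mapsto V_\lambda(A)$ is convex and Lipschitz, being a maximum of affine functions with bounded slopes.

**Proposition 3.1.** *For $0\le\lambda<1$,*

$$V_\lambda(A)=(1-\lambda)\inf_{q}\ \mathbb E\log\sum_{y\in A}q(y)^{-\lambda/(1-\lambda)}, \tag{3}$$

*where $q$ ranges over strictly positive probability vectors.*

This formula is the key to monotonicity in the plausibility order.

**Proposition 3.2.** *Every $V_\lambda$ satisfies T1–T5.*

## 4 CLASSIFICATION

### 4.1 Belief Functions

We will show that the numbers $V_\lambda(A)$ contain everything a total uncertainty measure can detect about $A$. The difficulty is that random sets with the same selection entropies can look very different. One may have disjoint focal sets, while those of the other overlap in a complicated way.

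The next lemma overcomes this. It shows that a sparse relation can give any sufficiently uniform random set nearly the largest plausibility that the union bound allows, for all events at once. The construction is a random bipartite graph, in the tradition of Pinsker (1973). For $\Gamma\subseteq T'\times T$ and $B\subseteq T'$, let $\Gamma(B)$ be the set of neighbors of $B$ in $T$.

**Lemma 4.1.** *Let $|T|=N$ and $|T'|=N'$. Let $B\subseteq T'$ be a random set of constant size $M'\ge1$, with $\Pr(z\in B)=M'/N'$ for all $z\in T'$. Let $\varepsilon\in(0,1)$, and let $M,L>0$ satisfy $N\le LN'$ and $M\le LM'$. Then there is $\Gamma\subseteq T'\times T$ such that:*

*i.) every $z\in T'$ has at most $32L\varepsilon^{-1}\ln(4N)+\ln(3N')$ neighbors;*

*ii.) $\Pr(\Gamma(B)\cap S\neq\emptyset)\ge\min\{1-\varepsilon,\ |S|M/N\}$ for every $S\subseteq T$.*

Applied to many copies of a random set, the two size conditions become comparisons of $H(Y)$ and of $H(Y\mid A)$. This gives the central step.

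**Proposition 4.1 (Comparison).** *Let $A$ and $B$ be belief functions, possibly on different label spaces. Then $U(A)\le U(B)$ for every total uncertainty measure $U$ if and only if $V_\lambda(A)\le V_\lambda(B)$ for every $\lambda\in[0,1]$.*

Let $A_{N,M}$ be the union of a uniformly random singleton among $N$ labels and a fixed set of $M$ further labels.

**Theorem 4.1 (Main theorem).** *An uncertainty measure $U$ on belief functions satisfies T1–T5 if and only if*

$$U=\int_{[0,1]}V_\lambda\ \mathrm d\mu(\lambda) \tag{4}$$

*for a finite nonnegative Borel measure $\mu$. The measure $\mu$ is unique. For $0\le t<1$, its distribution function $\mu([0,t])$ is the right derivative of*

$$t\mapsto\lim_{n\to\infty}\tfrac1n\,U\big(A_{2^n,\,2^{\lfloor tn\rfloor}}\big).$$

The extreme rays of the cone of total uncertainty measures are therefore exactly the multiples of the $V_\lambda$. The theorem also shows how much freedom remains once the units are fixed.

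**Corollary 4.1.** *Let $a>0$. A total uncertainty measure on belief functions with units $(a,b)$ exists if and only if $0\le b\le a$. Every such measure satisfies*

$$a\,V_{b/a}\ \le\ U\ \le\ b\,H^*+(a-b)\,\mathrm{GH},$$

*and both bounds are themselves total uncertainty measures with these units. The measure is unique if $b\in\{0,a\}$. Otherwise the solutions form an infinite-dimensional convex set.*

Thus the familiar combination of $H^*$ and GH is only the largest of many solutions. Neither T1 nor T2 can be replaced by its common weaker form.

**Proposition 4.2.** *The representation (4) can fail if T1 is weakened to invariance under injections. It can also fail if T2 is required only for random sets that can be coupled with $A\subseteq A'$.*

### 4.2 Credal Sets and Second-Order Distributions

**Theorem 4.2.** *The total uncertainty measures on credal sets are exactly $cH^*$ with $c\ge0$. Those on second-order distributions are exactly $Q\mapsto cH(\bar p)$ with $c\ge0$.*

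The contrast with Theorem 4.1 comes from the one-time pad. For credal sets and second-order distributions, an unknown bit plus an independent fair bit, modulo 2, is a fair bit. This forces $a\le b$. For random sets the sum is again a completely unknown bit, so the two units may differ.

### 4.3 Aleatoric and Epistemic Uncertainty

The reasons for T1 and T4 apply to each type of uncertainty separately. Merging labels creates neither randomness nor ignorance, and both accumulate over unrelated prediction tasks. We therefore call $(\mathrm{AU},\mathrm{EU})$ a *decomposition* of TU if:

- **D1.** $\mathrm{TU}=\mathrm{AU}+\mathrm{EU}$.
- **D2.** AU and EU each satisfy T1 and T4.
- **D3.** AU vanishes on purely epistemic states, and EU vanishes on precise states.

The parts need not be subadditive or continuous, and AU need not be an expectation over $Q$.

**Theorem 4.3.**

*i.) On credal sets and on belief functions, if TU satisfies T2, then every decomposition of TU has $\mathrm{AU}\equiv0$.*

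*ii.) On second-order distributions, every total uncertainty measure has exactly one decomposition. Up to a common factor, the three measures are those in (1).*

By part i.), the standard residuals $H^*-\mathrm{GH}$ on belief functions and $H^*-H_*$ on credal sets can increase when labels are merged. No other choice of measures repairs this while keeping the remaining requirements and a nonzero AU.

Part ii.) shows the price of the location-shift criterion A6 of Sale et al. (2023a). The equal mixture of the Bernoulli parameters $0$ and $1/2$ has mutual information $h(1/4)-1/2\approx0.311$. Its shift by $1/4$ has $1-h(1/4)\approx0.189$. Any nonzero triple of measures with a shift-invariant EU must therefore violate one of T1–T5 or D1–D3. Likewise, by Theorem 4.2, no total uncertainty measure increases strictly under spreads, as the strict axiom of Wimmer et al. (2023) would require.

### 4.4 Imprecise Dirichlet Model

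Suppose $n\geq1$ labels with empirical distribution $\hat p$ have been observed. The imprecise Dirichlet model with strength $s>0$ (Walley, 1996) predicts the random set that equals $\mathcal Y$ with probability $\varepsilon=s/(n+s)$, and otherwise is a singleton drawn from $\hat p$. A selection is determined by the distribution $q$ used on the event $A=\mathcal Y$. Hence

$$V_\lambda=\max_{q\in\mathbb P(\mathcal Y)}\big\{\lambda H\big((1-\varepsilon)\hat p+\varepsilon q\big)+(1-\lambda)\varepsilon H(q)\big\},$$

which is a strictly concave program.

For two labels and $n=s=1$, we get $V_0=1/2$ and $V_1=1$. At $\lambda=1/2$ the optimal $q$ gives weight $2/3$ to the unobserved label, and $V_{1/2}=\frac34h(1/3)\approx0.689$. The average of $H^*$ and GH has the same units but equals $0.75$. The two bounds in Corollary 4.1 thus differ already in this smallest example.

## 5 CONCLUSION

We determined all total uncertainty measures satisfying T1–T5 for three representations of second-order uncertainty. For belief functions they are the mixtures of the selection entropies. For credal sets and second-order distributions they are unique up to scale. Only second-order distributions admit a decomposition satisfying D1–D3 with a nonzero aleatoric part, and it is the entropy decomposition.

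These statements depend on the axioms, and applications may have reasons to drop one. Without T2, for example, the joint entropy of $k$ labels drawn independently from the same $P\sim Q$ becomes admissible for every $k$. We do not have a description of that larger cone. Other notions of independence for credal sets and infinite label spaces are also not covered here.

## A PROOFS

We use the minimax theorem in the following form (Sion, 1958). If $F(x,y)$ is continuous, concave in $x$ on a compact convex set, and convex in $y$ on a convex set, then $\sup_x\inf_yF=\inf_y\sup_xF$. The symbol $*$ always denotes a new label.

**Lemma A.1.** *Let $U$ satisfy T1 and T4.*

*i.) $U$ is invariant under injections, and $U\ge0$.*

*ii.) On credal sets and belief functions, $U(e_N)\le U(e_2)\lceil\log N\rceil$.*

*iii.) If $U$ also satisfies T3, then every state $X$ on $\mathcal Y\cup\{*\}$ with $\overline P_X(\mathcal Y)\le\varepsilon$ has $U(X)\le K\omega(\varepsilon)$.*

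*Proof.* For i.), apply T1 to an injection and to a left inverse of it. Then T4 gives $U(e_1)=0$, and T1 for a constant map gives $U\ge0$.

For ii.), note that $e_N$ is an image of $e_2^{\otimes\lceil\log N\rceil}$.

For iii.), the map $z\mapsto(\mathbf 1\{z=y\})_{y\in\mathcal Y}$ is injective. Each of the $K$ binary marginals of the image has $\overline P(\{1\})\le\varepsilon$. Apply T3 repeatedly. ∎

### Proof of Proposition 3.1

We have $H(Y)=\inf_q\mathbb E[-\log q(Y)]$. The expression

$$\lambda\,\mathbb E[-\log q(Y)]+(1-\lambda)H(Y\mid A)$$

is concave in the selection, which ranges over a polytope, and convex in $q$. So the maximum and the infimum may be exchanged.

For fixed $q$, we can maximize separately on each focal set $F$. Gibbs' identity states that

$$\max_{r\in\mathbb P(F)}\{\mathbb E_r\,g+H(r)\}=\log\sum_{y\in F}2^{g(y)}.$$

Taking $g=-\frac{\lambda}{1-\lambda}\log q$ gives (3). ∎

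### Proof of Proposition 3.2

**T1.** Given $A$, draw $Y'$ from the conditional law of an optimal selection of $f(A)$. Let $Y$ be the first element of $A$, in a fixed order, with $f(Y)=Y'$. Then $H(Y)\ge H(Y')$ and $H(Y\mid A)\ge H(Y'\mid A)=H(Y'\mid f(A))$.

**T2.** Fix positive weights $w$ and put $w(A)=\sum_{y\in A}w(y)$. For $t>0$, let $S_t$ contain each label $y$ with probability $1-e^{-tw(y)}$, independently of the other labels and of $A$. Then

$$\mathbb E\,e^{-tw(A)}=\Pr(A\cap S_t=\emptyset)=1-\mathbb E\,\mathrm{Pl}_A(S_t).$$

Since $\ln x=\int_0^\infty(e^{-t}-e^{-tx})\,\mathrm dt/t$, we obtain

$$\mathbb E\ln w(A)=\int_0^\infty\big(e^{-t}-1+\mathbb E\,\mathrm{Pl}_A(S_t)\big)\frac{\mathrm dt}{t}.$$

The right side is monotone in $\mathrm{Pl}_A$. Hence (3) gives T2 for $\lambda<1$, and continuity gives it for $\lambda=1$.

**T3.** Let $A$ have projections $A_1,A_2$. If $(Y_1,Y_2)$ is selected from $A$, then $Y_i$ is selected from $A_i$. Moreover,

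$$H(Y_1,Y_2)\le H(Y_1)+H(Y_2),\qquad H(Y_1,Y_2\mid A)\le H(Y_1\mid A_1)+H(Y_2\mid A_2).$$

**T4.** For a product, independent optimal selections attain the bound in T3.

**T5.** If $\mathrm{Pl}_A(\{1\})\le\varepsilon\le1/2$, then every selection has $H(Y\mid A)\le H(Y)\le h(\varepsilon)$. ∎

### Proof of Lemma 4.1

Put $\theta=M'/N'$, $\pi=M/N$, and

$$D=\Big\lceil\tfrac8\varepsilon\max\{\pi/\theta,\ \ln(4N)\}\Big\rceil.$$

For each $y\in T$, draw $D$ uniform points of $T'$ and join them to $y$. All draws are independent. This defines a random relation $\Gamma$.

*Degrees.* The number of draws equal to a given $z$ is binomial with mean

$$\nu=\frac{ND}{N'}\le\frac{16}{\varepsilon}\max\Big\{\frac M{M'},\ \frac N{N'}\ln(4N)\Big\}\le\frac{16L}{\varepsilon}\ln(4N).$$

By the exponential Markov inequality, this number exceeds $x$ with probability at most $\exp((e-1)\nu-x)$. Take $x=2\nu+\ln(3N')$ and sum over $z$. Then i.) fails with probability at most $1/3$.

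*Plausibility.* Fix $S\subseteq T$ of size $k\ge1$, and list the points drawn for its elements as $z_1,\dots,z_{kD}$. Put

$$c_j=\Pr\nolimits_B\big(B\cap\{z_1,\dots,z_j\}\ne\emptyset\big),\qquad c_0=0,$$

where the probability is over $B$ only. The quantity to be bounded in ii.) is $c_{kD}$.

We have $0\le c_j-c_{j-1}\le\Pr_B(z_j\in B)=\theta$. Every realization of $B$ contains a uniform point with probability $\theta$, so

$$\mathbb E[c_j-c_{j-1}\mid z_1,\dots,z_{j-1}]=\theta(1-c_{j-1}).$$

Let $\xi_j=(c_j-c_{j-1})/\theta$ if $c_{j-1}<1-\varepsilon$, and let $\xi_j=1$ otherwise. Then $\xi_j\in[0,1]$, and its conditional mean given the earlier draws is at least $\varepsilon$.

On $[0,1]$ we have $e^{-x}\le1-(1-e^{-1})x$. Conditioning successively gives $\mathbb E\exp(-\sum_j\xi_j)\le\exp(-(1-e^{-1})\varepsilon kD)$. Since $\frac12-e^{-1}>\frac18$, Markov's inequality yields

$$\Pr\Big(\sum_j\xi_j\le\tfrac12\varepsilon kD\Big)\le e^{-\varepsilon kD/8}\le(4N)^{-k}.$$

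Outside this event, either $c_{kD}\ge1-\varepsilon$, or

$$c_{kD}=\theta\sum_j\xi_j>\tfrac12\theta\varepsilon kD\ge k\pi.$$

There are at most $N^k$ sets of size $k$. Hence ii.) fails with probability at most $\sum_{k\ge1}4^{-k}=1/3$, and some $\Gamma$ has both properties. ∎

### Proof of Proposition 4.1

One direction follows from Proposition 3.2. For the other, let $U$ satisfy T1–T5, and assume $V_\lambda(A)\le V_\lambda(B)$ for all $\lambda$. Let $\mathcal Y$ and $\mathcal Z$ be the label spaces of $A$ and $B$.

**Step 1: Comparing selections.** Define

$$R(A)=\{(r,s)\in\mathbb R^2:\ r\le H(Y)\text{ and }s\le H(Y\mid A)\text{ for some selection of }A\}.$$

Both entropies are continuous and concave on the polytope of selections. So $R(A)$ is closed, convex and downward closed. Its support function in direction $(\lambda,1-\lambda)$ is $V_\lambda(A)$, and it is infinite in every direction with a negative coordinate. The same holds for $B$. By the separation theorem, $R(A)\subseteq R(B)$.

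**Step 2: Fixing the composition.** Let $m$ be the law of $A$. For large $n$, choose laws $m_n\to m$ with the same focal sets and with probabilities in $\frac1n\mathbb Z$. Let $(A_1',\dots,A_n')$ be uniform among the sequences of focal sets with empirical distribution $m_n$, and put $A^{[n]}=\prod_iA'_i$. We claim that

$$U(A^{[n]})=nU(A)+o(n). \tag{5}$$

Take independent copies $A_1,\dots,A_n$ of $A$, with empirical distribution $\hat m$. Changing $\frac n2\|\hat m-m_n\|_1$ entries produces a sequence with empirical distribution $m_n$. Apply one independent uniform permutation to both sequences. This couples $(A_i)$ and $(A_i')$ so that, for every $i$,

$$\Pr(A_i\ne A_i')=\eta_n:=\tfrac12\,\mathbb E\|\hat m-m_n\|_1\longrightarrow0.$$

Let $E_i=A_i$ if $A_i\ne A'_i$, and $E_i=\{*\}$ otherwise. Consider the map that sends $(y,x)$ to the vector with $i$-th entry $x_i$ if $x_i\ne*$, and $y_i$ otherwise. It takes $\prod_iA'_i\times\prod_iE_i$ to $\prod_iA_i$. By T4, T1, T3 and Lemma A.1,

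$$nU(A)\le U(A^{[n]})+nK\omega(\eta_n).$$

Exchanging the roles of the two sequences gives the reverse bound, which proves (5). Define $B^{[n]}$ in the same way.

**Step 3: Matching type classes.** Partition $\mathcal Y^n$ into classes $T_t$ according to the empirical distribution (type) $t$. There are at most $J=(n+1)^K$ classes. Put $N_t=|T_t|$ and $M_t=|A^{[n]}\cap T_t|$.

Any two realizations of $A^{[n]}$ differ by a permutation of coordinates, so $M_t$ is deterministic. These permutations preserve the law of $A^{[n]}$ and act transitively on $T_t$. Hence

$$\Pr(y\in A^{[n]})=M_t/N_t\qquad\text{for all }y\in T_t.$$

Define $T'_{t'},N'_{t'},M'_{t'}$ likewise for $B^{[n]}$. We claim that there is $L_n=2^{o(n)}$ such that each $t$ with $M_t\geq1$ has a partner $t'$ with

$$N_t\le L_nN'_{t'},\qquad M_t\le L_nM'_{t'}. \tag{6}$$

We use the standard counts of the method of types (Csiszár and Körner, 2011, Chapter 2). Up to factors polynomial in $n$, a type class has $2^{nH(t)}$ elements, and $2^{nH_\kappa(Y\mid A)}$ label sequences have a given feasible joint type $\kappa$ with a fixed sequence of focal sets. There are polynomially many joint types. All $o(1)$ terms below are uniform in $t$.

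A label sequence lies in the product of the focal sets exactly when its joint type with them is a selection of $m_n$. Among the selections that are joint types with label marginal $t$, choose the one with the most sequences, and call it $\kappa$. Then

$$\tfrac1n\log N_t\le H_\kappa(Y),\qquad\tfrac1n\log M_t\le H_\kappa(Y\mid A)+o(1).$$

Replace the first marginal $m_n$ of $\kappa$ by $m$, keeping the conditional laws. By uniform continuity, both entropies change by $o(1)$. By Step 1, some selection of $B$ has both entropies at least as large.

Round this selection to a joint type whose first marginal is the composition of $B^{[n]}$, keeping each conditional law inside its focal set. Again both entropies change by $o(1)$. Let $t'$ be the label marginal of the result. The counts above give (6), and in particular $M'_{t'}\geq1$.

**Step 4: Dominating $A^{[n]}$.** Fix an integer $k\ge2$ and put $\varepsilon=1/k$. For each pair $(t,t')$, apply Lemma 4.1 to the random set $B^{[n]}\cap T'_{t'}$, with $T=T_t$, $T'=T'_{t'}$, $M=JM_t$ and $L=JL_n$. Let $\Gamma\subseteq\mathcal Z^n\times\mathcal Y^n$ be the union of the resulting relations. Since $\ln N_t$ and $\ln N'_{t'}$ are $O(n)$, every $z\in\mathcal Z^n$ has at most $d_n$ neighbors, for an integer $d_n=2^{o(n)}$.

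Put $G=\Gamma(B^{[n]})\cup\{*\}$. This is the image of $B^{[n]}\otimes e_{d_n+1}$ under the map that sends $(z,j)$ to the $j$-th neighbor of $z$, or to $*$ if there is none. By T1, T4, Lemma A.1 and (5),

$$U(G)\le nU(B)+o(n). \tag{7}$$

For $S\subseteq\mathcal Y^n$, the union bound gives

$$\mathrm{Pl}_{A^{[n]}}(S)\le\sum_t|S\cap T_t|\frac{M_t}{N_t}\le\max_t|S\cap T_t|\frac{JM_t}{N_t}.$$

Lemma 4.1 ii.), applied to a maximizing $t$ with $M_t\ge1$, now yields

$$\mathrm{Pl}_G(S)\ge\min\{1-\varepsilon,\ \mathrm{Pl}_{A^{[n]}}(S)\}\ge(1-\varepsilon)\,\mathrm{Pl}_{A^{[n]}}(S).$$

Let $\tilde A$ equal $A^{[n]}$ with probability $1-\varepsilon$ and $\{*\}$ otherwise, as decided by an independent coin. The right side above is $\mathrm{Pl}_{\tilde A}(S)$. Also, $\mathrm{Pl}_G(S)=1$ whenever $*\in S$. Therefore $\tilde A\preceq G$, and T2 gives

$$U(\tilde A)\le U(G). \tag{8}$$

**Step 5: Removing the erasure.** Take the product of $k-1$ independent copies of $A^{[n]}$, and insert a factor $\{*\}$ at an independent uniform position among the $k$ possible ones. Each of the $k$ marginals of the result has the law of $\tilde A$. Deleting the symbol $*$ maps the result to $(A^{[n]})^{\otimes(k-1)}$. By T4, T1 and T3,

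$$(k-1)\,U(A^{[n]})\le k\,U(\tilde A).$$

Together with (5), (7) and (8), this gives $(1-1/k)\,nU(A)\le nU(B)+o(n)$. Divide by $n$, let $n\to\infty$, and then let $k\to\infty$. ∎

### Proof of Theorem 4.1

Every mixture (4) satisfies T1–T4 by Proposition 3.2. It satisfies T5 because the bound $h(\varepsilon)$ in that proof is uniform in $\lambda$.

Conversely, let $U$ satisfy T1–T5. Write $v_A\in C[0,1]$ for the function $\lambda\mapsto V_\lambda(A)$. We have $v_{A\otimes B}=v_A+v_B$, $v_{e_1}=0$ and $v_{e_2}=1$. Hence

$$\mathcal V=\{(v_A-v_B)/k:\ A,B\text{ belief functions},\ k\in\mathbb N\}$$

is a vector space over $\mathbb Q$ that contains the constant $1$. Define

$$\Lambda\big((v_A-v_B)/k\big)=(U(A)-U(B))/k.$$

If $(v_A-v_B)/k\le(v_{A'}-v_{B'})/l$, then

$$v_{A^{\otimes l}\otimes (B')^{\otimes k}}\le v_{(A')^{\otimes k}\otimes B^{\otimes l}}.$$

Proposition 4.1 and T4 then give $(U(A)-U(B))/k\le(U(A')-U(B'))/l$. So $\Lambda$ is well defined and monotone, and it is $\mathbb Q$-linear by T4. Comparison with rational constants gives $|\Lambda(g)|\le a\|g\|_\infty$.

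Next we show that $\mathcal V$ is dense in $C[0,1]$. We claim that

$$\max\{\lambda\log N,\log M\}\le V_\lambda(A_{N,M})\le\max\{\lambda\log N,\log M\}+1. \tag{9}$$

For the lower bound, select either the random singleton or a uniform point of the fixed set. For the upper bound, suppose a selection lies in the fixed set with probability $\rho$. Conditioning on the indicator of this event gives

$$H(Y)\le1+\rho\log M+(1-\rho)\log N,\qquad H(Y\mid A)\le1+\rho\log M.$$

The objective is thus at most $1+\rho\log M+(1-\rho)\lambda\log N$, which proves (9).

By (9), the functions $\frac1nv_{A_{2^n,2^{\lfloor tn\rfloor}}}$ converge uniformly to $\lambda\mapsto\max\{\lambda,t\}$, for each $t\in[0,1]$. The closure of $\mathcal V$ is a real vector space containing these limits. It therefore contains every continuous piecewise linear function, and so it equals $C[0,1]$.

Thus $\Lambda$ extends uniquely to a continuous linear functional on $C[0,1]$. The extension is positive, because any $g\ge0$ is a uniform limit of nonnegative elements of $\mathcal V$ (add small rational constants to an approximating sequence). The Riesz representation theorem gives a finite nonnegative $\mu$ with $U(A)=\Lambda(v_A)=\int v_A\,\mathrm d\mu$. Density of $\mathcal V$ gives uniqueness.

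Finally, the limit in the theorem equals $\int\max\{\lambda,t\}\,\mathrm d\mu(\lambda)$. Its right derivative in $t$ is $\mu([0,t])$. ∎

### Proof of Corollary 4.1

By (2), $a=\mu([0,1])$ and $b=\int\lambda\,\mathrm d\mu$. This gives the possible range of $b$.

Since $V_\lambda(A)$ is convex in $\lambda$, Jensen's inequality gives the lower bound. The chord inequality $V_\lambda\le\lambda V_1+(1-\lambda)V_0$ gives the upper bound. The two bounds correspond to $\mu=a\delta_{b/a}$ and $\mu=b\delta_1+(a-b)\delta_0$.

A probability measure on $[0,1]$ with mean $0$ or $1$ is a point mass. Those with a given interior mean form an infinite-dimensional convex set, and the linear map $\mu\mapsto U$ is injective. ∎

### Proof of Proposition 4.2

For the first claim, let

$$W_1(A)=\max\{H(Y\mid Y'):\ \{Y,Y'\}\preceq A\},$$

where the maximum is over joint laws of two labels. This measure is invariant under injections and satisfies T2. It satisfies T5 because $\Pr(Y=1)\le\mathrm{Pl}_A(\{1\})$. Images preserve $\preceq$, so subadditivity of conditional entropy gives T3.

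Products also preserve $\preceq$, as one sees by conditioning on one factor at a time. Independent optimal pairs for $A_1$ and $A_2$ therefore satisfy

$$\{(Y_1,Y_2),(Y_1',Y_2')\}\subseteq\{Y_1,Y_1'\}\times\{Y_2,Y_2'\}\preceq A_1\otimes A_2.$$

Together with T3, this gives T4.

If $A$ is precise, summing the constraint over singletons gives $\mathbb E|\{Y,Y'\}|\le1$, so $Y=Y'$. Hence $W_1$ has units $(1,0)$, and (4) would force $W_1=\mathrm{GH}$. Now let $A$ be $\{0\}$ or $\{0,1\}$ with equal probability. The choice $Y'=0$, $Y=\max A$ gives $W_1(A)=1$, whereas $\mathrm{GH}(A)=1/2$.

For the second claim, let

$$W_2(A)=\max\{H(Y,Y'):\ Y,Y'\in A\text{ almost surely}\}.$$

This measure is monotone under almost sure inclusion. The arguments for T1 and T3–T5 in Proposition 3.2 apply to pairs of selected labels as well. The units are $(2,1)$, so (4) would force $W_2\le H^*+\mathrm{GH}$. But a uniformly random two-element subset of four labels has $W_2\ge\log12>3=H^*+\mathrm{GH}$. ∎

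### Proof of Theorem 4.2

Both $H^*$ and $H(\bar p)$ inherit T1 and T3–T5 from Shannon entropy, and T2 is immediate. Conversely, let $U$ satisfy T1–T5.

The Aczél–Forte–Ng theorem applies to $p\mapsto U([p])$, and T5 excludes the support term. Hence $U([p])=bH(p)$. Under the bijection $(x,z)\mapsto(x\oplus z,z)$, the image of $e_2\otimes[u]$ has both marginals equal to $[u]$. By T3 and T4, $a+b\le2b$, so $a\le b$.

*Second-order distributions.* The Aczél–Forte–Ng theorem also applies to $w\mapsto U(\sum_yw(y)\delta_{\delta_y})$, which therefore equals $aH(w)$. We have

$$\delta_{\bar p}\preceq Q\preceq\sum_y\bar p(y)\delta_{\delta_y},$$

where the second spread replaces $P$ by $\delta_Y$ with $Y\sim P$. So T2 gives $bH(\bar p)\le U(Q)\le aH(\bar p)\le bH(\bar p)$.

*Credal sets.* T2 gives $U(C)\ge bH^*(C)$, so it suffices to prove $U(C)\le aH^*(C)$. Fix $\delta>0$. By the minimax theorem, there is a strictly positive $q$ with $\mathbb E_p[-\log q]\le H^*(C)+\delta$ for all $p\in C$. Put

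$$T=\{y\in\mathcal Y^n:\ q^{\otimes n}(y)\ge2^{-n(H^*(C)+2\delta)}\}.$$

Then $|T|\le2^{n(H^*(C)+2\delta)}$. By Chebyshev's inequality, every product of $n$ members of $C$ gives the complement of $T$ probability at most $\eta_n$, for one sequence $\eta_n\to0$. By convexity, the same holds for every member of $C^{\otimes n}$.

Map $y$ to $(y,*,\dots,*)$ if $y\in T$, and to $(*,y_1,\dots,y_n)$ otherwise. This is an injection into $(T\cup\{*\})\times(\mathcal Y\cup\{*\})^n$. The first marginal of the image of $C^{\otimes n}$ is contained in $e_{|T|+1}$. Each other marginal has $\overline P(\mathcal Y)\le\eta_n$. By T2–T4 and Lemma A.1,

$$nU(C)\le a\lceil\log(|T|+1)\rceil+nK\omega(\eta_n).$$

Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. ∎

### Proof of Theorem 4.3

By Lemma A.1, AU and EU are nonnegative and invariant under injections.

**i.)** Put $\alpha=\mathrm{EU}(e_2)$, and let $X$ be any state on $N$ labels. For a set $F$ of $M$ new labels, define $X\vee e_M$ as $\mathrm{conv}(C\cup\mathbb P(F))$ if $X$ is a credal set $C$, and as $A\cup F$ if $X$ is a random set $A$.

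Since $X\vee e_N\preceq e_{2N}$, T2 together with D1–D3 gives

$$\mathrm{TU}(X\vee e_N)\le\mathrm{TU}(e_{2N})=\mathrm{EU}(e_N)+\alpha.$$

Merging all labels of $X$ into one label of $F$ maps $X\vee e_N$ to $e_N$. So $\mathrm{EU}(X\vee e_N)\ge\mathrm{EU}(e_N)$, and hence $\mathrm{AU}(X\vee e_N)\le\alpha$. Merging the labels of $F$ instead maps $X\vee e_N$ to $X\vee e_1$. Therefore

$$\mathrm{AU}(X\vee e_1)\le\alpha.$$

The state $X\vee e_1$ is also the image of $X\otimes e_2$ under $(y,0)\mapsto y$, $(y,1)\mapsto*$. Therefore

$$\mathrm{EU}(X\vee e_1)\le\mathrm{EU}(X)+\alpha.$$

Finally, $X\preceq X\vee e_1$ on the enlarged label space, so

$$\mathrm{AU}(X)+\mathrm{EU}(X)\le\mathrm{TU}(X\vee e_1)\le\mathrm{EU}(X)+2\alpha.$$

Thus $\mathrm{AU}(X)\le2\alpha$ for every state $X$. Applying this to $X^{\otimes n}$ and letting $n\to\infty$ gives $\mathrm{AU}(X)=0$.

**ii.)** The measures in (1) satisfy D1–D3, by additivity of entropy, the inequality $H(f_*p)\le H(p)$, and data processing for mutual information.

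For uniqueness, Theorem 4.2 gives $\mathrm{TU}(Q)=cH(\bar p)$. If $c=0$, both parts vanish. Otherwise we rescale so that $c=1$.

Let $\Theta$ be a random parameter and $Y$ a finite random variable on the same probability space. Write $\mathrm{AU}\langle Y\rangle$ for the value of AU at the law of $\Pr(Y\in\cdot\mid\Theta)$, and likewise for EU. For any two such variables $Y$ and $Z$, T1 for both parts gives

$$\mathrm{AU}\langle Y\rangle\le\mathrm{AU}\langle Y,Z\rangle=H(Y,Z)-\mathrm{EU}\langle Y,Z\rangle\le H(Y,Z)-\mathrm{EU}\langle Z\rangle=\mathrm{AU}\langle Z\rangle+H(Y\mid Z). \tag{10}$$

Put $\gamma=\mathbb E\,H(P)$. We show that $\mathrm{AU}(Q)=\gamma$.

*Upper bound.* Take $\Theta=P\sim Q$ and $Y\sim P$. Let $Z$ be the cell containing $P$ in a finite Borel partition of the simplex. Then $Z$ is a function of $\Theta$, so $\mathrm{AU}\langle Z\rangle=0$ by D3. By (10),

$$\mathrm{AU}(Q)\le H(Y\mid Z)=\mathbb E\,H(\mathbb E[P\mid Z]).$$

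As the mesh of the partition tends to zero, the right side tends to $\gamma$ by uniform continuity of $H$.

*Lower bound.* Assume $\gamma>0$ and fix $0<\delta<\gamma/2$. Let $\Theta=(P_1,\dots,P_n)$ consist of independent draws from $Q$. Given $\Theta$, let $Y^n$ have law $p_\Theta=P_1\otimes\dots\otimes P_n$. We extract $\ell=\lfloor n(\gamma-2\delta)\rfloor$ nearly uniform bits by the usual hashing argument (Impagliazzo et al., 1989). Write $u_\ell$ for the uniform law on $\{0,1\}^\ell$.

Let $r_\Theta$ be the restriction of $p_\Theta$ to sequences of probability at most $2^{-n(\gamma-\delta)}$. The variables $-\log P_i(Y_i)$ are i.i.d. with mean $\gamma$. By the law of large numbers, the total mass $|r_\Theta|$ tends to one in expectation. For a uniformly random map $f:\mathcal Y^n\to\{0,1\}^\ell$, the Cauchy–Schwarz inequality gives

$$\mathbb E_f\big\|f_*r_\Theta-|r_\Theta|\,u_\ell\big\|_1\le\Big(2^\ell\sum_yr_\Theta(y)^2\Big)^{1/2}\le2^{-n\delta/2}.$$

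Averaging over $\Theta$, we find deterministic maps $f_n$ such that the expected total variation distance $\eta_n$ between $(f_n)_*p_\Theta$ and $u_\ell$ tends to zero.

Conditionally on $\Theta$, couple $f_n(Y^n)$ maximally with a variable $W$ of law $u_\ell$. Then $\Pr(W\ne f_n(Y^n))=\eta_n$. The state of $W$ is the precise state $[u_\ell]$, so $\mathrm{AU}\langle W\rangle=\ell$ by D1 and D3. By (10), T4 and Fano's inequality,

$$\ell\le\mathrm{AU}\langle Y^n\rangle+H(W\mid Y^n)\le n\,\mathrm{AU}(Q)+1+\eta_n\ell.$$

Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. This gives $\mathrm{AU}(Q)\ge\gamma$. Hence $\mathrm{AU}(Q)=\mathbb E\,H(P)$, and D1 determines EU. ∎
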